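# Clipped Gradient Tracking Avoids Saddle Points: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed method for nonconvex optimization has to leave saddle points that no single agent can detect. The paper *Gradient Clipping Accelerates Saddle Avoidance in Distributed Optimization* states that clipped gradient tracking with periodic noise visits an $\epsilon$-second-order stationary point within $\mathcal O(\epsilon^{-3})$ iterations over a directed graph. We give a short proof for the same algorithm under the same assumptions. It uses one tracking estimate twice and then counts iterations. It also gives more: with suitable parameters and high probability, half of the first $\tilde{\mathcal O}(\epsilon^{-5/2})$ iterates are $\epsilon$-second-order stationary, with polylogarithmic dependence on the dimension. For stepsizes of order $\epsilon$ the bound is $\tilde{\mathcal O}(\epsilon^{-3})$, and an example shows that a logarithmic factor is then unavoidable.

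## 1 Introduction

In distributed learning, estimation and control, $N$ agents share a goal while each knows only its own data. The standard model is

$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where agent $i$ knows $f_i$ and talks only to its neighbors. When $F$ is nonconvex, a small gradient may indicate a saddle point, so one also asks for an almost positive semidefinite Hessian.

The paper named above (Anonymous), which we call the *source*, combines gradient tracking, clipping and Gaussian noise for this purpose. Its main result, Theorem 4.6, is an $\mathcal O(\epsilon^{-3})$ bound on the time needed to visit such a point. Its argument passes through ten lemmas. These include a coupled system of error inequalities in weighted norms, an improve-or-localize estimate, and two four-case analyses of clipping. We know of no other proof for this algorithm.

All of these devices can be dropped if one measures escape by the growth of the *gradient*, with a threshold placed below the clipping level. Until the gradient crosses this threshold, the iterates barely move and no agent clips. Near a strict saddle, this situation cannot last long. Moreover, the gradient grows no faster than the negative curvature permits, so it is already sizable for a definite fraction of the escape. Descent bounds the total number of iterations with a sizable gradient, and hence the total time spent at saddles.

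### 1.1 Contributions

- We prove the source's main theorem, with an explicit success probability and the better bound $\tilde{\mathcal O}(\epsilon^{-5/2})$ (Theorem 4.3 and Corollary 4.4). The only quoted result is the geometric convergence of powers of a stochastic matrix.
- One deterministic lemma contains all of the network analysis. It applies both to a run of the algorithm and to the difference of two runs. Clipping needs no case analysis, and localization follows from the triangle inequality.
- We clarify the choice of parameters. The source's Theorem 4.6 names none, but its Remark 4.5 suggests a stepsize $\mathcal O(\epsilon)$. Under that extra restriction, an $\mathcal O(\epsilon^{-3})$ bound with a dimension-free constant is false (Proposition 4.6). This example is independent of the main proof.

### 1.2 Related Work

**Distributed Optimization** Gradient tracking with one row-stochastic and one column-stochastic matrix is due to Xin & Khan (2018) and Pu et al. (2020). Daneshmand et al. (2020) give asymptotic second-order guarantees for gradient tracking.

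**Saddle-Point Avoidance** We borrow from Jin et al. (2017; 2021), as the source does, the idea of comparing two runs whose perturbations differ along the direction of most negative curvature. The resulting bound on the width of the set of bad perturbations is also their idea. We prove the version we need in full, and replace their improve-or-localize step by the gradient count described above. Davis et al. (2021) extend their analysis to inexact gradients. Finite-time guarantees for other distributed algorithms appear in Tziotis et al. (2020), Vlaski & Sayed (2021), and Xian & Huang (2023).

**Gradient Normalization and Clipping** Levy (2016) and Bodard & Patrinos (2025) study saddle avoidance for centralized normalized and clipped methods. Bo & Wang (2026) prove first-order convergence of the present algorithm without noise. Their Lemmas 9 and 10 already observe that clipping bounds the consensus and tracking errors at every iteration. Our Lemma A.1 is a form of that observation that also covers differences of runs.

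## 2 Problem Formulation and Preliminaries

### 2.1 Notations

Vectors carry the Euclidean norm and square matrices the operator norm. For a stack $x=(x_1,\dots,x_N)$ of vectors in $\mathbb R^d$, put $\|x\|=\max_i\|x_i\|$. An $N\times N$ matrix $M$ acts on stacks by $(Mx)_i=\sum_jM_{ij}x_j$. We write $\nabla f(x)$ for the stack $(\nabla f_i(x_i))_i$.

The relation $a\lesssim b$ means that $a$ is at most a constant times $b$. This constant, like any positive constant named $c$, depends only on the mixing matrices $R,C$ below, including their size $N$. The symbol $\tilde{\mathcal O}$ hides polylogarithmic factors.

### 2.2 Distributed Optimization

We use the source's assumptions.

**Assumption 2.1.** *The matrices $R,C\in\mathbb R^{N\times N}$ are nonnegative with positive diagonals, $R\mathbf 1=\mathbf 1$, and $\mathbf 1^\top C=\mathbf 1^\top$. The graph with an edge $j\to i$ whenever $R_{ij}>0$ has a directed spanning tree. The graph of $C$ is strongly connected.*

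Perron–Frobenius theory (see Pu et al., 2020) gives $u\ge0$ and $v>0$, each with entries summing to $N$, such that $u^\top R=u^\top$ and $Cv=v$. It also gives $\sigma\in(0,1)$ such that, with $P_R=\mathbf 1u^\top/N$ and $P_C=v\mathbf 1^\top/N$,

$$\|R^j-P_R\|+\|C^j-P_C\|\lesssim\sigma^{2j}\qquad(j\ge0).\tag{2}$$

The network average of a stack is $\bar x=\frac1N\sum_iu_ix_i$.

**Assumption 2.2.** *$F$ is bounded below. Each $f_i$ has an $L_i$-Lipschitz gradient and a $\rho_i$-Lipschitz Hessian, with $L_i,\rho_i>0$.*

Let $L$ and $\rho$ be the averages of the $L_i$ and the $\rho_i$.

### 2.3 Saddle Points

**Definition 2.3.** *Suppose $\|\nabla F(x)\|\le\epsilon$. The point $x$ is $\epsilon$-second-order stationary if $\lambda_{\min}(\nabla^2F(x))>-\sqrt{\rho\epsilon}$, and is an $\epsilon$-strict saddle otherwise.*

## 3 The Algorithm

Let $\operatorname{clip}(y)=\min\{1,c_0/\|y\|\}\,y$, applied to each agent's vector separately. This is the projection onto a ball, so it is $1$-Lipschitz. The source's Algorithm 1 starts from an arbitrary $x^0$, sets $y^0=\nabla f(x^0)$, and iterates

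$$\begin{aligned}x^{k+1}&=Rx^k-\alpha\operatorname{clip}(y^k)+\theta_k\xi^k,\\ y^{k+1}&=Cy^k+\nabla f(x^{k+1})-\nabla f(x^k).\end{aligned}\tag{3}$$

Here $\theta_k=\theta$ at positive multiples of the noise period $\mathcal K_0$, and $\theta_k=0$ otherwise.

**Assumption 3.1.** *The vectors $\xi_i^k$ are independent with law $\mathcal N(0,I/d)$.*

## 4 Theoretical Analysis

Assumptions 2.1, 2.2 and 3.1 are in force throughout, and the proofs are in the appendices.

Replacing $f_i(x)$ by $\rho^2L^{-3}f_i(Lx/\rho)$ preserves (3) and Definition 2.3, with $(\alpha,c_0,\theta,\epsilon)$ replaced by $(L\alpha,\rho c_0/L^2,\rho\theta/L,\rho\epsilon/L^2)$. We may therefore take $L=\rho=1$, so that $L_i,\rho_i\le N$. We may also take $\epsilon\le1$, since a guarantee for $\epsilon=1$ serves for all larger values.

Fix a failure probability $\delta\in(0,1)$, and put

$$\Delta=F(\bar x^0)-\inf F,\qquad D=\|(I-P_R)x^0\|+\|y^0\|.$$

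We allow any positive parameters for which some integer $\iota$ satisfies

$$\begin{gathered}\iota\ge A\log\Big(2+\frac{d(1+\Delta+D)}{\delta\theta}\Big),\\ c_0\ge\frac\epsilon\iota,\qquad \alpha c_0\le\frac{\epsilon^{3/2}}{\iota^5},\qquad \theta\le\frac{\alpha^2c_0}{\iota},\qquad \mathcal K_0\le\frac\iota\alpha.\end{gathered}\tag{4}$$

Here $A$ is a sufficiently large constant depending only on $R,C$. It is chosen after all implied constants, so a quantity that is $\lesssim1/\iota$ can be taken below any fixed positive constant. Corollary 4.4 gives concrete parameters with $\iota$ logarithmic. Define the gradient threshold and the horizon by

$$\eta=\frac{\epsilon}{\iota^3},\qquad K=\Big\lceil\frac{(1+\Delta)\iota^8}{\alpha\epsilon^2}\Big\rceil .$$

### 4.1 Consensus and First-order Stationarity

Write $G_k=\nabla F(\bar x^k)$. Call an iteration $k\in[\iota,K)$ *active* if $\|G_k\|>\eta$. Let $\mathcal E$ be the event that $\|\xi^k\|\le\iota$ for all $k<K$.

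**Theorem 4.1 (Consensus and Descent).** *On $\mathcal E$, the number $S$ of active iterations satisfies $S\lesssim K/\iota^2$, and for every agent $i$,*

$$\|x_i^k-\bar x^k\|+\|y_i^k-v_iG_k\|\lesssim\alpha c_0\qquad(\iota\le k\le K).\tag{5}$$

### 4.2 Saddle Avoidance and Second-order Stationarity

Let $n_*=\lceil2\iota/(\alpha\sqrt\epsilon)\rceil$. Call $t\in[\iota,K-n_*)$ a *saddle time* if $\|G_t\|\le\eta$ and $\lambda_{\min}(\nabla^2F(\bar x^t))\le-\sqrt\epsilon$. The next result charges saddle times to active iterations.

**Theorem 4.2 (Escaping Saddle Points).** *With probability at least $1-\delta$, the event $\mathcal E$ holds and every saddle time $t$ begins an interval $[t,t']$, with $t'\le t+n_*$, in which at least a fraction $c/\iota$ of the iterations are active.*

Combining the two counts gives the main result.

**Theorem 4.3 (Reaching a Second-order Stationary Point).** *Under (4), with probability at least $1-\delta$, at least half of the indices $k<K$ have the following property: $\bar x^k$ is $\epsilon$-second-order stationary and every $x_i^k$ is within $\epsilon^{3/2}$ of it.*

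**Corollary 4.4 (Theorem 4.6 of the Source).** *Let*

$$\iota=\Big\lceil A'\log\Big(2+\frac{d(1+\Delta+D)}{\delta\epsilon}\Big)\Big\rceil,\qquad c_0=\epsilon,\qquad\theta=\frac{\epsilon^3}{\iota^{11}},\qquad\mathcal K_0=\lceil1/\alpha\rceil,$$

*where $A'$ is sufficiently large in terms of $R,C$. Then Theorem 4.3 applies in each of these cases.*

| Stepsize $\alpha$ | Range | Horizon $K$ |
|---|---|---|
| $\sqrt\epsilon/\iota^5$ | every $\epsilon\le1$ | $\lceil(1+\Delta)\iota^{13}\epsilon^{-5/2}\rceil$ |
| $\epsilon\iota^8$ | $\epsilon\le\iota^{-26}$ | $\lceil(1+\Delta)\epsilon^{-3}\rceil$ |
| $\epsilon$ | $\epsilon\le\iota^{-10}$ | $\lceil(1+\Delta)\iota^8\epsilon^{-3}\rceil$ |

*In particular, by the first row, algorithm (3) visits an $\epsilon$-second-order stationary point within $\mathcal O(\epsilon^{-3})$ iterations with probability at least $1-\delta$.*

**Remark 4.5.** The source's proof takes $\alpha,c_0,\theta$ of order $\epsilon$ and $\mathcal K_0$ of order $1/\alpha$. We keep its scales for $c_0$ and $\mathcal K_0$ and use smaller noise. We make no claim for $\theta=\Theta(\epsilon)$, or about its separate Corollary 4.7 on stochastic gradients. At its stepsize, the third row has an extra polylogarithmic factor. The following example shows that some such factor is necessary: the stated $\mathcal O(\epsilon^{-3})$ bound, whose constant is independent of the dimension, requires a larger stepsize.

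**Proposition 4.6.** *For every sufficiently small $\epsilon$, there is an instance with $N=L=\rho=1$, $d=\lceil\epsilon^{-16}\rceil$, $D=0$ and $\Delta$ bounded by an absolute constant, with the following property. For any $\alpha,c_0,\mathcal K_0$ and any $\theta\le1$, with probability at least $1-\epsilon$, algorithm (3) visits no $\epsilon$-second-order stationary point before iteration*

$$\min\Big\{\epsilon^{-4},\ \frac{\log(1/(2\epsilon))}{2\alpha\epsilon^2}\Big\}.$$

## 5 Conclusions

Clipping keeps the agents close to one another, so their average performs gradient descent with a small error. Escape from a saddle can then be analyzed entirely below the clipping level. Active iterations make up a fraction $\mathcal O(\iota^{-2})$ of the run but a fraction $\Omega(\iota^{-1})$ of every escape. Most of the run is therefore spent at approximate second-order stationary points.

## References

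Anonymous. Gradient clipping accelerates saddle avoidance in distributed optimization. Manuscript under double-blind review.

Y. Bo and Y. Wang. Provably convergent decentralized optimization over directed graphs under generalized smoothness. arXiv:2601.03566, 2026.

A. Bodard and P. Patrinos. Escaping saddle points without Lipschitz smoothness: The power of nonlinear preconditioning. *NeurIPS*, 2025.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606, 2017.

Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

A. Daneshmand, G. Scutari, and V. Kungurtsev. Second-order guarantees of distributed gradient algorithms. *SIAM Journal on Optimization*, 30(4):3029–3068, 2020.

D. Davis, M. Díaz, and D. Drusvyatskiy. Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. arXiv:2106.09815, 2021.

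S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *Journal of the ACM*, 68(2):1–29, 2021.

K. Y. Levy. The power of normalization: Faster evasion of saddle points. arXiv:1611.04831, 2016.

S. Pu, W. Shi, J. Xu, and A. Nedić. Push–pull gradient methods for distributed optimization in networks. *IEEE Transactions on Automatic Control*, 66(1):1–16, 2020.

I. Tziotis, C. Caramanis, and A. Mokhtari. Second order optimality in decentralized non-convex optimization via perturbed gradient tracking. *NeurIPS*, 2020.

S. Vlaski and A. H. Sayed. Distributed learning in non-convex environments—Part II: Polynomial escape from saddle-points. *IEEE Transactions on Signal Processing*, 69:1257–1270, 2021.

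W. Xian and H. Huang. Finding local minima efficiently in decentralized optimization. *NeurIPS*, 2023.

R. Xin and U. A. Khan. A linear algorithm for optimization over directed graphs with geometric convergence. *IEEE Control Systems Letters*, 2(3):315–320, 2018.

## A Preliminary Results

We will use these immediate consequences of (4):

$$c_0\ge\iota^2\eta,\qquad\alpha c_0\le\sqrt\epsilon\,\eta/\iota^2,\qquad\alpha\le\sqrt\epsilon/\iota^4.\tag{6}$$

**Lemma A.1 (Tracking).** *Let $\phi_1,\dots,\phi_N:\mathbb R^d\to\mathbb R^d$ be $N$-Lipschitz, with mean $\phi$. Suppose that stacks satisfy $y^0=g^0$ and*

$$x^{j+1}=Rx^j+b^j,\qquad y^{j+1}=Cy^j+g^{j+1}-g^j\qquad(j<k).$$

*Suppose also that $\|b^j\|\le\beta$ for $j<k$, and $\|g_i^j-\phi_i(x_i^j)\|\le\beta$ for all $i$ and $j\le k$. Put $D_0=\|(I-P_R)x^0\|+\|y^0\|$. Then*

$$\|x_i^k-\bar x^k\|+\|y_i^k-v_i\phi(\bar x^k)\|\lesssim\beta+\sigma^kD_0 .$$

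*Proof.* Unrolling the first recursion gives

$$(I-P_R)x^j=(R^j-P_R)(I-P_R)x^0+\sum_{l<j}(R^{j-1-l}-P_R)b^l.$$

By (2), its norm is $\lesssim\beta+\sigma^{2j}D_0$. The same bound holds for $x^{j+1}-x^j=(R-I)(I-P_R)x^j+b^j$, and hence for $g^{j+1}-g^j$. Unrolling the second recursion gives

$$(I-P_C)y^k=(C^k-P_C)y^0+\sum_{j<k}(C^{k-1-j}-P_C)(g^{j+1}-g^j),$$

whose norm is $\lesssim\beta+(k+1)\sigma^{2k}D_0\lesssim\beta+\sigma^kD_0$. Finally, $\mathbf 1^\top C=\mathbf 1^\top$ implies $\sum_ly_l^k=\sum_lg_l^k$. Thus $(P_Cy^k)_i=\frac{v_i}N\sum_lg_l^k$, and this differs from $v_i\phi(\bar x^k)$ by $\lesssim\beta+\|(I-P_R)x^k\|$. ∎

## B Proof for Consensus and First-order Stationarity

We prove Theorem 4.1, working on $\mathcal E$.

### B.1 Bounding Consensus Errors

The increment $b^k=\theta_k\xi^k-\alpha\operatorname{clip}(y^k)$ has norm at most $2\alpha c_0$. By the first condition in (4), $\sigma^\iota D\le\theta\le\alpha c_0$. Lemma A.1 with $\phi_i=\nabla f_i$ now gives (5).

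### B.2 Function Descent

Since clipping is $1$-Lipschitz, (5) lets us replace $\operatorname{clip}(y_i^k)$ by $\operatorname{clip}(v_iG_k)$ with an error $\lesssim\alpha c_0$. The noise has norm at most $\theta\iota\le\alpha^2c_0$. Averaging (3) therefore gives, for $\iota\le k<K$,

$$\bar x^{k+1}=\bar x^k-a_kG_k+r_k,\qquad\|r_k\|\lesssim\alpha^2c_0\le\frac{\alpha\sqrt\epsilon\,\eta}{\iota^2},\tag{7}$$

where, reading $c_0/0$ as $\infty$,

$$a_k=\frac\alpha N\sum_iu_i\min\Big\{v_i,\frac{c_0}{\|G_k\|}\Big\}\le a:=\frac{\alpha\,u^\top v}{N}.$$

We have $\alpha\lesssim a\lesssim\alpha$, $a\le\frac12$ and $\|r_k\|\le\eta$. As $\nabla F$ is $1$-Lipschitz,

$$F(\bar x^{k+1})-F(\bar x^k)\le-\tfrac12a_k\|G_k\|^2+2\max\{\|G_k\|,\eta\}\,\|r_k\|.$$

At an active iteration, $a_k\|G_k\|\gtrsim\alpha\eta$, so (7) makes the right side at most $-c\alpha\eta^2$. At any other iteration it is $\lesssim\alpha\eta^2/\iota^2$.

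The first $\iota$ steps move $\bar x$ by at most $2\iota\alpha c_0\le1$. Since $\|G_0\|^2\le2\Delta$, smoothness gives $F(\bar x^\iota)-\inf F\lesssim1+\Delta$. Summing over $\iota\le k<K$ and using the definition of $K$, we obtain

$$\alpha\eta^2S\lesssim1+\Delta+K\alpha\eta^2/\iota^2\le2K\alpha\eta^2/\iota^2 .$$

Hence $S\lesssim K/\iota^2$. ∎

## C Escaping Saddle Points and Reaching a Second-order Stationary Point

### C.1 Proof of Theorem 4.2

Fix $t$ and condition on the noise before time $t$. This determines whether $t$ is a saddle time, and we suppose it is. Put $H=\nabla^2F(\bar x^t)$. Let $-\gamma$ be its least eigenvalue, so that $\sqrt\epsilon\le\gamma\le1$, and let $\mathbf e$ be a corresponding unit eigenvector. Set $n=\lceil2\iota/(\alpha\gamma)\rceil\le n_*$.

Suppose $\mathcal E$ holds, $t\le k\le t+n$, and $\|G_j\|\le2\eta$ for $t\le j<k$. By (7), each of these steps moves $\bar x$ by $\lesssim\alpha\eta$. Together with (5), this gives

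$$\|x_i^k-\bar x^t\|\lesssim n\alpha\eta+\alpha c_0\lesssim\gamma/\iota^2.\tag{8}$$

Call the run *trapped at $t$* if $\mathcal E$ holds and $\|G_k\|\le2\eta$ throughout $[t,t+n]$. In that case (5) and (6) give $\|y^k\|\lesssim\eta\le c_0/\iota^2$, so **no agent clips** on this interval.

**Step 1: trapping is unlikely.** Let $m\ge t$ be the first noise injection time, and put $T=t+n-m-1$. Then $T\ge n-\mathcal K_0\ge\iota/(\alpha\gamma)$. The variable

$$w=\frac1N\sum_i\langle\xi_i^m,\mathbf e\rangle\sim\mathcal N\Big(0,\frac1{Nd}\Big)$$

is independent of the residuals $(\xi_i^m-w\mathbf e)_i$ and of the noise at other times. Fix all of those, and suppose that two values $w,w'$ both give trapped runs. We show that $s=\theta(w-w')$ is exponentially small.

For $0\le j\le T$, let $\hat x^j,\hat y^j,\hat g^j$ be the differences between the two runs of $x,y,\nabla f(x)$ at time $m+1+j$. The runs agree through time $m$, and neither clips on $[t,t+n]$. Thus $\hat x_i^0=s\mathbf e$, $\hat y^0=\hat g^0$, and

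$$\hat x^{j+1}=R\hat x^j-\alpha\hat y^j,\qquad\hat y^{j+1}=C\hat y^j+\hat g^{j+1}-\hat g^j.$$

Let $z_j$ be the network average of $\hat x^j$, and put

$$\lambda=1+a\gamma=\|I-aH\|,\qquad B=\max_{j\le T}\lambda^{-j}\|z_j\|,\qquad M_j=\max_{l\le j}\big(\|\hat x^l\|+\|\hat y^l\|\big).$$

By (8) and the Lipschitz continuity of the Hessians,

$$\|\hat g_i^j-\nabla^2f_i(\bar x^t)\hat x_i^j\|\lesssim(\gamma/\iota^2)\|\hat x_i^j\|.$$

Also $\alpha\le\gamma/\iota^2$. So Lemma A.1 applies to the differences, with $\phi_i(z)=\nabla^2f_i(\bar x^t)z$, $\beta\lesssim\gamma M_j/\iota^2$ and $D_0\lesssim|s|\le B$. It yields

$$\|\hat x_i^j-z_j\|+\|\hat y_i^j-v_iHz_j\|\lesssim\gamma M_j/\iota^2+\sigma^jB.\tag{9}$$

Taking maxima in (9) gives $M_j\lesssim\lambda^jB+M_j/\iota^2$, and so $M_j\lesssim\lambda^jB$. Averaging the recursion for $\hat x$ and using (9) again gives

$$z_{j+1}=(I-aH)z_j+q_j,\qquad\|q_j\|\lesssim\alpha(\gamma/\iota^2+\sigma^j)\lambda^jB.$$

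Since $z_0=s\mathbf e$ and $(I-aH)\mathbf e=\lambda\mathbf e$, for every $j\le T$ we have

$$\|\lambda^{-j}z_j-s\mathbf e\|\le\sum_{l<j}\lambda^{-l-1}\|q_l\|\lesssim\Big(\frac{n\alpha\gamma}{\iota^2}+\alpha\Big)B\lesssim\frac B\iota .$$

The left side is thus at most $B/3$. It follows first that $B\le\frac32|s|$, and then that $\|z_T\|\ge\frac12\lambda^T|s|$. But $\|z_T\|\le1$ by (8), while $\lambda^T\ge e^{a\gamma T/2}\ge e^{c\iota}$. Hence $|s|\le2e^{-c\iota}$.

The values of $w$ that give a trapped run therefore lie in an interval of length $2e^{-c\iota}/\theta$. The density of $w$ is at most $\sqrt{Nd}$, so

$$\mathbb P(t\text{ is a saddle time and the run is trapped at }t)\le2\sqrt{Nd}\,e^{-c\iota}/\theta .$$

Next, $\mathbb E\exp(\|\xi_i^k\|^2/4)=(1-\frac1{2d})^{-d/2}\le2$, which gives $\mathbb P(\mathcal E^c)\le2NKe^{-\iota^2/4}$. By (4), each of $\sqrt d/\theta$, $(1+\Delta)/\theta$ and $1/\delta$ is at most $e^{\iota/A}$. Also $\theta^2\le\alpha\epsilon^2$, so $K\le2\iota^8e^{2\iota/A}$. For large $A$, the probability that $\mathcal E$ fails or that the run is trapped at some saddle time is therefore at most

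$$2NKe^{-\iota^2/4}+2K\sqrt{Nd}\,e^{-c\iota}/\theta\le e^{-\iota/A}\le\delta.$$

**Step 2: an escape contains many active iterations.** Suppose $\mathcal E$ holds and the run is not trapped at the saddle time $t$. Let $t'\le t+n$ be the first time after $t$ with $\|G_{t'}\|>2\eta$. For $t\le k<t'$, let $\bar H_k$ be the average of $\nabla^2F$ on the segment from $\bar x^k$ to $\bar x^{k+1}$. By (8), its eigenvalues lie in $[-2\gamma,1]$. By (7),

$$G_{k+1}=(I-a_k\bar H_k)G_k+\bar H_kr_k,$$

and so

$$\|G_{k+1}\|-\|G_k\|\le4a\gamma\eta+\|r_k\|\lesssim\alpha\gamma\eta .$$

The final climb of the gradient norm from at most $\eta$ to above $2\eta$ therefore contains $\gtrsim1/(\alpha\gamma)$ active iterations. The whole interval $[t,t']$ has at most $n+1\lesssim\iota/(\alpha\gamma)$ iterations. ∎

### C.2 Proof of Theorem 4.3 and Corollary 4.4

Work on the event of Theorem 4.2. Take the interval that starts at the first saddle time, then the one that starts at the first saddle time not yet covered, and so on. These intervals are disjoint and cover all saddle times. By Theorem 4.2, their total length is $\lesssim\iota S$.

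Discard the saddle times, the active iterations, the first $\iota$ iterations and the last $n_*$. By Theorem 4.1, the number discarded is

$$\lesssim\iota S+S+\iota+n_*\lesssim K/\iota,$$

and hence is at most $K/2$. At every remaining iteration, $\|G_k\|\le\eta\le\epsilon$ and $\lambda_{\min}(\nabla^2F(\bar x^k))>-\sqrt\epsilon$. Moreover, (4) and (5) give $\|x_i^k-\bar x^k\|\le\epsilon^{3/2}$. This proves Theorem 4.3.

For Corollary 4.4, the second line of (4) holds by substitution in each row. The logarithm in the first line is at most $3\iota/A'+11\log\iota$, which is at most $\iota/A$ when $A'$ is large. ∎

## D Proof of Proposition 4.6

The example is an even version of the chain of Carmon et al. (2017). Chen et al. (2026) use a similar curvature chain, and Du et al. (2017) use successive saddles to slow down gradient descent.

**The instance.** Fix smooth even functions $\psi,\chi$ that are nondecreasing on $[0,\infty)$. Require $\psi=0$ on $[0,\frac12]$ and $\psi=1$ on $[1,\infty)$. Require $\chi(z)=z^2$ on $[0,1]$, with $\chi$ constant on $[2,\infty)$. With $p=\lceil\epsilon^{-3/2}\rceil$ and the convention $z_0=1$, define on $\mathbb R^d$

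$$\Phi(z)=-\sum_{j=1}^p\psi(z_{j-1})\chi(z_j),\qquad F(x)=\kappa^2\epsilon^{3/2}\Phi(z),\qquad z=\frac{x}{\kappa\sqrt\epsilon}.$$

Subscripts now denote coordinates. Each coordinate occurs in at most two terms, so $\nabla\Phi$ and $\nabla^2\Phi$ have absolute Lipschitz constants. For a large absolute constant $\kappa\ge2$ and small $\epsilon$, Assumption 2.2 holds with $L=\rho=1$. Starting at $x^0=0$ gives $D=0$ and $\Delta=\mathcal O(1)$.

Suppose $j\le p$ is the first index with $|z_j|<1$. If $|z_j|<\frac12$, then $\partial_j^2F=-2\sqrt\epsilon$. Otherwise, the terms of $\partial_j\Phi$ have the same sign, so $|\partial_jF|\ge\kappa\epsilon|\chi'(z_j)|>\epsilon$. Thus every $\epsilon$-second-order stationary point has $|z_p|\ge1$.

**The dynamics.** For $N=1$ we have $y^k=\nabla F(x^k)$. Put

$$W=\frac1{\kappa\sqrt\epsilon}\sum_{1\le k<\epsilon^{-4}}\ \sum_{j\le p}|\xi_j^k| .$$

Then $\mathbb EW\le\epsilon^{-6}/\sqrt d\le\epsilon^2$, so $W\le\epsilon$ with probability at least $1-\epsilon$. Work on this event.

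Let $\tau_j$ be the first time with $|z_j|\ge\frac12$, and let $\tau_0=0$. Before $\tau_j$, we have $\partial_j\Phi=-2\psi(z_{j-1})z_j$. The clipped gradient step therefore leaves $z_j$ unchanged before $\tau_{j-1}$, and afterwards multiplies it by at most $1+2\alpha\sqrt\epsilon$. If $\tau_j<\epsilon^{-4}$, it follows that

$$\tfrac12\le W\exp\big(2\alpha\sqrt\epsilon\,\max\{\tau_j-\tau_{j-1},0\}\big).$$

Hence $\tau_j-\tau_{j-1}\ge\log(1/(2\epsilon))/(2\alpha\sqrt\epsilon)$. Either $\tau_p\ge\epsilon^{-4}$, or this inequality applies successively to $j=p,\dots,1$ and gives $\tau_p\ge\log(1/(2\epsilon))/(2\alpha\epsilon^2)$. ∎
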